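# Decay of Sensitivity under Input Saturation for Integrating Plants of Type $k$: Exponential Bounds and a Sharp Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard proofs of exponential decay of sensitivity in dynamic optimization need uniform controllability or a uniform constraint qualification. An integrating plant loses both when its inputs saturate for long periods. We determine what remains for controllable, observable linear plants whose modes are stable except for $m$ integrator chains of a common length $k$, where $m$ is the number of inputs. The inputs lie in a polytope, and the perturbed data are the linear cost terms.

For smooth convex costs with uniform Hessian bounds, the sensitivity of stage $i$ to stage $j$ decays exponentially in the number of disjoint windows between them in which the unsaturated directions span the input space. The constants do not depend on the horizon, the active sets or the size of the perturbation.

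For time-invariant quadratic costs there is a dichotomy. If $k=1$ or the polytope is a parallelepiped, the sensitivity gains a factor $1/(1+|i-j|)$ and is uniformly summable. The solution is then Lipschitz in the maximum norm, uniformly in the horizon. In every other case, with a fixed initial state, that Lipschitz constant is at least of order $N^{1/(2k-1)}$ for infinitely many horizons $N$.

## 1. Introduction

We consider the input-constrained dynamic optimization problem
$$
\begin{aligned}
\min\;&\sum_{i=0}^{N}\big(\ell_i(z_i)-d_i^\top z_i\big)\\
\text{s.t.}\;&Tx_0=\hat x,\qquad x_{i+1}=Ax_i+Bu_i,\quad u_i\in\mathbb U\quad(0\le i<N).
\end{aligned}\tag{1}
$$
Here $x_i\in\mathbb R^{n_x}$, $u_i\in\mathbb R^m$, $z_i=[x_i;u_i]$, $z_N=x_N$ and $N\ge n_x$. The set $\mathbb U$ is a bounded polytope with nonempty interior. Either $T=I$, as in model predictive control, or $T$ is empty, as in moving horizon estimation. The data $d_i$ carry set-points, prices or measurements. The vector $\hat x$ is held fixed.

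Exponential decay of sensitivity (EDS) means that a change in $d_j$ moves $z_i$ by an amount exponentially small in $|i-j|$. Shin and Zavala (2021) derived local EDS from uniform controllability and observability when there are no inequality constraints. They observed that inequalities can be included as long as the linear independence constraint qualification holds uniformly (uLICQ).

For a plant with integrators, saturation destroys this hypothesis. While the inputs sit at a vertex of $\mathbb U$, the linearized problem has no control. The smallest singular value of the active Jacobian then tends to zero as the saturated period grows. We ask what controllability and observability of the plant itself still imply.

We answer this for plants of type $k$, which have $m$ integrator chains of length $k$ and otherwise stable modes. Examples are storage systems with one independent flow per store ($k=1$) and fully actuated rigid bodies with damped flexible modes ($k=2$). Let $\nu(i,j)$ count the disjoint windows between $i$ and $j$ in which the unsaturated directions span $\mathbb R^m$. Theorem 4 has three parts.

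- For every polytope, and for smooth convex costs with uniform Hessian bounds, the sensitivity is at most $\Upsilon\rho^{\nu(i,j)}$. The bound is global in the data and holds across changes of the active set.
- Suppose the cost is quadratic and time-invariant, and that $k=1$ or $\mathbb U$ is a parallelepiped. Then the bound improves to $\Upsilon\rho^{\nu(i,j)}/(1+|i-j|)$, and the sum of the sensitivities over $j$ is bounded. Thus forecast errors cannot accumulate, however long the inputs saturate.
- For such costs and $T=I$, the condition on $k$ and $\mathbb U$ is also necessary. For example, a planar double integrator has a horizon-independent gain under a square input constraint. Under a hexagonal one its gain grows at least like $N^{1/3}$ along a sequence of horizons.

Earlier EDS results assume uniform regularity of the linearized problem (Na and Anitescu, 2020; Shin, Anitescu and Zavala, 2022). Xu and Anitescu (2018) allow input bounds when the inactive inputs remain uniformly controllable. Lin et al. (2022) treat constraints under a uniform singular value bound, and give a constrained example in which EDS fails. Huang and Song (2026) obtain horizon-independent neighborhoods near a hyperbolic steady state with interior controls.

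The closest mathematical precedents concern splines, because trajectories of an integrator chain with frozen inputs are discrete splines. Exponential $L^2$ decay in the number of knots is due to de Boor (1976); see also Demko (1977). Shadrin (2001) proved de Boor's conjecture that orthogonal projection onto scalar splines is bounded in $L^\infty$ for all knots, and von Golitschek (2014) shortened the proof. Passenbrunner and Shadrin (2014) deduced a kernel bound of the form above. Keryan and Passenbrunner (2018) treat Chebyshev splines, and Lebair and Shen (2015) treat shape-constrained estimation. The parallelepiped case of our theorem is a discrete, multivariable counterpart of these results, but our proof does not use them. Saturation on a general polytope produces knots that act along linearly dependent directions, and this is the source of the dichotomy.

*Basic Notation:* All intervals are integer intervals, and $1_I$ is the indicator of $I$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the $\ell^q$ norm of a sequence of vectors, and $\langle\cdot,\cdot\rangle$ for the $\ell^2$ product. The relation $X\lesssim Y$ means $X\le CY$, where $C$ depends only on the plant, the cost bounds and $\mathbb U$. We use the differences $\nabla p_t=p_t-p_{t-1}$ and $Dp_t=p_t-p_{t+1}$, which are adjoint to each other.

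## 2. Main Results

### 2.1 Decay of Sensitivity under Saturation

**Definition 1.** The plant has *type* $k\ge1$ if the eigenvalue $1$ of $A$ has exactly $m$ Jordan blocks, all of size $k$, and all other eigenvalues lie in the open unit disk.

**Assumption 2.** The plant has type $k$ and $(A,B)$ is controllable. There are $Q\succeq0$, $R\succ0$ and $L$ such that $(A,Q)$ is observable and the costs are $C^2$ with
$$\operatorname{diag}(Q,R)\preceq\nabla^2\ell_i\preceq LI\quad(i<N),\qquad 0\preceq\nabla^2\ell_N\preceq LI.$$

We call the cost *quadratic and time-invariant* if $\ell_i=\frac12(x^\top Qx+u^\top Ru)$ for $i<N$ and $\ell_N=\frac12x^\top Q_fx$ with $Q_f\succeq0$.

By observability, the values of $Qx_i$ and $u_i$ on $n_x$ consecutive stages determine the states there linearly. Hence every solution of the dynamics on $[a,b]$, with $b-a\ge n_x$, satisfies
$$\|x_b\|^2+\sum_{i=a}^{b-1}\|z_i\|^2\lesssim\sum_{i=a}^{b-1}\big(x_i^\top Qx_i+u_i^\top Ru_i\big).\tag{2}$$
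In particular, (1) has a unique solution.

**Definition 3.** Let $z,z'$ solve (1) for data $d,d'$. For $i<N$, let $U_i$ be the orthogonal complement of the normals of the facets active at $u_i$ or at $u_i'$. Put $U_N=\{0\}$. Then $\nu(i,j)$ is the largest number of disjoint intervals between $i$ and $j$ (inclusive) on each of which the spaces $U_t$ span $\mathbb R^m$.

We also define the gain
$$\Gamma_N:=\sup_{d\ne d'}\frac{\max_i\|z_i-z_i'\|}{\max_j\|d_j-d_j'\|}.$$

**Theorem 4.** *Under Assumption 2 there are $\Upsilon>0$ and $\rho\in(0,1)$, independent of $N$, $\hat x$ and the data, with the following properties. For any $d,d'$ there are numbers $\kappa_{ij}=\kappa_{ji}\ge0$ such that*
$$\|z_i-z_i'\|\le\sum_{j=0}^N\kappa_{ij}\|d_j-d_j'\|.$$

*(a) For every $i$, $\sum_j\big(\rho^{-\nu(i,j)}\kappa_{ij}\big)^2\le\Upsilon^2$.*

*(b) Suppose the cost is quadratic and time-invariant, and that $k=1$ or $\mathbb U$ is a parallelepiped. Then*
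$$\sum_j\rho^{-\nu(i,j)}\kappa_{ij}\le\Upsilon,\qquad \kappa_{ij}\le\frac{\Upsilon\rho^{\nu(i,j)}}{1+|i-j|}.$$
*In particular, $\Gamma_N\le\Upsilon$ for all $N$.*

*(c) Suppose the cost is quadratic and time-invariant, $T=I$, $k\ge2$, and $\mathbb U$ is not a parallelepiped. Then $\Gamma_N\gtrsim N^{1/(2k-1)}$ for infinitely many $N$.*

If the $U_t$ span $\mathbb R^m$ over every $N_c$ consecutive stages, then $\nu(i,j)\ge\lfloor|i-j|/N_c\rfloor$. Part (a) then gives ordinary EDS with a decay length linear in $N_c$, and with $\Upsilon,\rho$ independent of $N_c$. For a single input, $\mathbb U$ is always a parallelepiped.

Parts (a) and (b) are proved in this section, and part (c) in Section 3.

### 2.2 Reduction Using System-Theoretic Properties

Let $H_i$ be the average of $\nabla^2\ell_i$ over the segment from $z_i'$ to $z_i$. For a sequence $V=(V_i)$ of subspaces of $\mathbb R^m$, let $S_V\delta$ be the minimizer of
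$$\sum_i\big(\tfrac12z_i^\top H_iz_i-\delta_i^\top z_i\big)\quad\text{s.t.}\quad Tx_0=0,\;\;x_{i+1}=Ax_i+Bu_i,\;\;u_i\in V_i.\tag{3}$$
The next lemma uses the convex-hull property of weighted least squares (Ben-Tal and Teboulle, 1990).

**Lemma 5.** *The difference $z-z'$ is a convex combination of vectors $S_V(d-d')$. In each of them, every $V_i$ contains $U_i$ and is the orthogonal complement of a set of facet normals.*

*Proof.* Let $\mu_{ic},\mu_{ic}'\ge0$ be the multipliers of the facet with normal $c$ at stage $i$. Complementarity gives $(\mu_{ic}-\mu_{ic}')\,c^\top(u_i-u_i')\ge0$. Thus
$$\mu_{ic}-\mu_{ic}'=\tau_{ic}\,c^\top(u_i-u_i'),\qquad\tau_{ic}\in[0,\infty].$$
Here $\tau_{ic}=\infty$ stands for the constraint $c^\top(u_i-u_i')=0$. We take $\tau_{ic}=0$ when the facet is inactive in both solutions.

Subtracting the optimality conditions shows that $z-z'$ solves (3) with $\delta=d-d'$, $V_i=\mathbb R^m$ and the added penalties $\frac12\tau_{ic}(c^\top u_i)^2$.

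Let $X$ be the solution operator of a positive definite quadratic problem on a subspace. One such penalty changes $X$ into
$$X-\frac{\tau Xcc^\top X}{1+\tau c^\top Xc},$$
which is a convex combination of the operators for $\tau=0$ and $\tau=\infty$. Apply this to each positive $\tau_{ic}$ in turn. ∎

We next rewrite (3) in terms of the positions of the integrator chains.

**Definition 6.** Let $\mathcal E$ be a finite set of unit vectors spanning $\mathbb R^m$, called *directions*, and let $\Lambda=[t_-,t_+]$. For each $e\in\mathcal E$, let $F_e\subset\mathbb Z$ be a set of *knots* containing every $t>t_+$ and no $t<t_-$. Put
$$V_t=\operatorname{span}\{e:t\in F_e\},\qquad\mathcal S_F=\{p:\operatorname{supp}p\subset\Lambda,\;\nabla^kp_t\in V_t\text{ for all }t\}.$$
Let $W=(W_{ts})_{t,s\in\Lambda}$ be symmetric, with
$$W\succeq\gamma I,\qquad\|W_{ts}\|\lesssim\theta^{|t-s|},\tag{4}$$
for fixed $\gamma>0$ and $\theta\in(0,1)$. Then $K_Ff$ denotes the minimizer of $\frac12\langle p,Wp\rangle-\langle f,p\rangle$ over $\mathcal S_F$.

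We call $W$ *stationary* if there is a symmetric convolution $(w_{t-s})_{t,s\in\mathbb Z}$ satisfying (4) such that
$$\|W_{ts}-w_{t-s}\|\lesssim\theta^{t+s-2t_-}+\theta^{2t_+-t-s}.\tag{5}$$

Both (4) and (5) are inherited by subintervals of $\Lambda$ and by compressions to subspaces of $\mathbb R^m$.

Define $\nu_F$ as in Definition 3, with $V_t$ in place of $U_t$. Then
$$\nu_F(s,t)\le\nu_F(s,t')+\nu_F(t',t)+1,\qquad\nu_F(s,t)\le|s-t|+1.\tag{6}$$

**Lemma 7.** *Each $S_V$ in Lemma 5 equals $GK_FG^\top$, where $\|G_{it}\|\lesssim\theta^{|i-t|}$ and $\nu\le\nu_F$ on $[0,N]^2$. The set $\mathcal E$ depends only on $\mathbb U$, and is a basis if $\mathbb U$ is a parallelepiped. If the cost is quadratic and time-invariant, then $W$ is stationary.*

*Proof.* Let $\mathcal E$ be a union of bases of the finitely many possible spaces $V_i$, including $\mathbb R^m$. For a parallelepiped, take the edge directions. For $0\le i<N$, let $i\in F_e$ exactly when $e\in V_i$.

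Choose coordinates $x=(\xi,\eta)$ with $A=\operatorname{diag}(I+\mathcal N,A_s)$ and $B=[B_1;B_s]$, where $\mathcal N^k=0$ and $A_s$ is stable. Let $\theta$ exceed the spectral radius of $A_s$. By controllability, the columns of $\mathcal N^jB_1$ for $0\le j<k$ form a basis.

Write $\xi_i=\sum_j\mathcal N^jB_1y_i^j$. The dynamics become $y^0_{i+1}-y^0_i=u_i$ and $y^j_{i+1}-y^j_i=y^{j-1}_i$. Thus $\xi$-trajectories correspond bijectively to sequences $(p_t)_{t=-k}^{N-1}$. Here $u_i=\nabla^kp_i$, and $\xi_i$ is a fixed invertible function of $(p_{i-k},\dots,p_{i-1})$.

If $T=I$, then $p_t=0$ for $t<0$, and we take $\Lambda=[0,N-1]$. If $T$ is empty, take $\Lambda=[-k-\dim\eta,N-1]$ and make each negative $t\in\Lambda$ a knot for all directions. Store $\eta_0$ in the first components of the entries $p_t$ with $t<-k$, and give their unused components a unit quadratic cost.

In both cases $z=Gp$ with $\|G_{it}\|\lesssim\theta^{|i-t|}$. The cost matrix $W$ is $G^\top\operatorname{diag}(H_i)G$ plus these unit terms, and it satisfies (4) by (2).

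For a quadratic time-invariant cost, let $g$ be the causal impulse response of $p\mapsto z$. Put
$$w_{t-s}=\sum_{i\in\mathbb Z}g_{i-t}^\top\operatorname{diag}(Q,R)\,g_{i-s}.$$
This convolution satisfies (4), again by (2). For $t,s\ge0$, the difference $W_{ts}-w_{t-s}$ involves only stages $i\ge N$, which gives (5). If $t<0$ or $s<0$, then (5) follows from (4), because that index is within a bounded distance of $t_-$. ∎

Since $\nabla^k$ is invertible on sequences indexed by $\Lambda$, the optimality conditions take the following form. We have $p=K_Ff$ exactly when $p\in\mathcal S_F$ and there is a *multiplier* $\varphi$ with
$$D^k\varphi=Wp-f\text{ on }\Lambda,\qquad\varphi_t\perp V_t\text{ for all }t.$$
We extend $\varphi$ to the left so that $r:=D^k\varphi$ vanishes outside $\Lambda$, and write $\Phi:=D^{k-1}\varphi$.

Multiplying $\varphi$ by a real sequence preserves its orthogonality to $V_t$. This has two consequences. First,
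$$\langle p',D^k(\omega\varphi)\rangle=0\qquad\text{for all }p'\in\mathcal S_F\text{ and all real sequences }\omega.\tag{7}$$

Second, the problem can be localized. Let $I=[a,b]\subset\Lambda$ and let $\chi\varphi$ vanish for $t>b$. If $a>t_-$, require also that $\chi_t=0$ for $t<a+k$, and add $[a,a+k-1]$ to the knots of every direction. Let $F'$ be the resulting knot family on the horizon $I$. Then
$$p1_I=K_{F'}\big(W(p1_I)-D^k(\chi\varphi)\big).\tag{8}$$

### 2.3 Exponential Decay in the Number of Spanning Windows

The following Rolle-type lemma replaces the lower bound on the controllability Gramian. It does not depend on how the knots are spaced.

**Lemma 8.** *Let $I=[a,b]$ have length $h$, let $\varphi$ be defined on $[a,b+k]$, and put $\sigma=\sum_{t\in I}\|D^k\varphi_t\|$. Suppose that $e^\top\varphi$ has $k$ zeros in $I$ for every $e$ in some subset of $\mathcal E$. Let $\Pi$ be the orthogonal projector onto the span of that subset. Then*
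$$\|\Pi D^j\varphi_t\|\lesssim h^{k-1-j}\sigma\qquad(0\le j<k,\;\;a\le t\le b+k-j).$$
*If $|D^j\omega|\lesssim\Omega h^{-j}$ on $I$ for $1\le j\le k$, then*
$$\|\Pi\big(D^k(\omega\varphi)_t-\omega_tD^k\varphi_t\big)\|\lesssim\Omega\sigma/h\qquad(t\in I).$$

*Proof.* A divided difference of order $j$ at integer nodes is a convex combination of those at consecutive nodes. Hence, for $j<k$, the sequence $e^\top D^j\varphi$ takes both a nonnegative and a nonpositive value. Its maximum modulus is therefore at most $\sum|e^\top D^{j+1}\varphi|$. Descending from $j=k-1$ gives the first bound. The second follows from the Leibniz rule
$$D^k(\omega\varphi)_t=\sum_{j=0}^k\binom kj(D^j\omega)_t\,(D^{k-j}\varphi)_{t+j}.\qquad∎$$

Call an interval *regular* if the directions with at least $k$ knots in it span $\mathbb R^m$. Put $k_0:=k2^{|\mathcal E|}$. By the pigeonhole principle, $[a,b]$ is regular whenever $\nu_F(a,b)\ge k_0$. Its length is then at least $2k$.

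An interval $[a,b]$ of length $h\ge2k$ has a *step* $\chi$, obtained by sampling a smooth function. It satisfies $\chi_t=0$ for $t<a+k$, $\chi_t=1$ for $t>b$, and $|D^j\chi|\lesssim h^{-j}$ for $0\le j\le k$.

**Lemma 9.** *Let $q\in\{1,2\}$. Suppose that $\|K_{F'}\|_{q\to q}\lesssim1$ for all knot families on all subintervals of $\Lambda$. Let $f$ be supported at $0\in\Lambda$ with $\|f_0\|\le1$. Put $p=K_Ff$ and $\bar p_t=\sum_s\theta^{|t-s|}\|p_s\|$. Then, for a uniform $\rho\in(\theta,1)$,*
$$\sum_{t\in\Lambda}\big(\rho^{-\nu_F(0,t)}\bar p_t\big)^q\lesssim1.$$

*Proof.* Let $I=[a,b]\subset\Lambda$ have length $h$, with $a>0$ and $\nu_F(a,b)=k_0$. Apply (8) on $[a,t_+]$ with the step of $I$.

For $t>b$, the source in (8) is $O(\theta^{t-a}\bar p_a)$. On $I$ it is $O(\bar p_t+h^{-1}\sum_I\bar p)$, by Lemma 8. Its $\ell^q$ norm is therefore $\lesssim\|\bar p1_I\|_q$. It follows that
$$\|\bar p1_{t>b}\|_q\lesssim\|p1_{t\ge a}\|_q+\bar p_a\lesssim\|\bar p1_I\|_q.$$
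So the tail sum of $\bar p^{\,q}$ loses a fixed fraction across each such interval.

For $b<0$, the same argument applies on $[t_-,b]$, with $1-\chi$ in place of $\chi$. Partition both sides of $0$ into consecutive intervals of this kind and a remainder. Since $\|\bar p\|_q\lesssim1$, summing a geometric series proves the claim for $\rho$ close to $1$. ∎

*Proof of Theorem 4(a).* We have $\|K_{F'}\|_{2\to2}\le1/\gamma$, so Lemma 9 applies with $q=2$ and any origin. By Lemma 7,
$$\|(S_V)_{ij}\|\lesssim\sum_{t,s}\theta^{|i-t|}\,\|(K_F)_{ts}\|\,\theta^{|s-j|}.\tag{9}$$
By (6), $\nu(i,j)\le\nu_F(t,s)+|i-t|+|s-j|+4$. Since $\theta<\rho$, the weighted bound passes from $K_F$ to $S_V$.

Let $\kappa_{ij}$ be the convex combination of the numbers $\|(S_V)_{ij}\|$, with the coefficients from Lemma 5. The bound is preserved under convex combinations. ∎

### 2.4 Time-Invariant Setting

From now on $W$ is stationary, and $\bar w:=\sum_tw_t\succeq\gamma I$. We use the dyadic shells $Z_0=[-1,1]$ and $Z_n=\{2^{n-1}<|t|\le2^n\}$, and the dual norms of Beurling (1964):
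$$\|p\|_{\mathsf a}=\sum_n2^{n/2}\|p1_{Z_n}\|_2,\qquad\|f\|_{\mathsf b}=\sup_n2^{-n/2}\|f1_{Z_n}\|_2.$$
We have $\|p\|_1\lesssim\|p\|_{\mathsf a}$ and $\|f_0\|\lesssim\|f\|_{\mathsf b}\lesssim\|f\|_\infty$. The norm $\|f\|_{\mathsf b}$ is equivalent to $\sup_{h\ge1}h^{-1/2}\|f1_{[-h,h]}\|_2$, and $W$ is bounded in it.

The main tool is (7) with $\omega$ equal to the distance from the origin. This is a Rellich–Pohozaev multiplier, in the spirit of the weighted positivity of Maz'ya (2002). It rests on three facts. The first is the Leibniz rule:
$$D^k(t\varphi)_t=tr_t-k\Phi_{t+1}.\tag{10}$$

Second, the last term telescopes. Suppose $D\Psi=\bar wp$ on $[a,b]$, and write $|v|^2=v^\top\bar w^{-1}v$. Then
$$2\sum_{t=a}^bp_t^\top\Psi_{t+1}=|\Psi_a|^2-|\Psi_{b+1}|^2-\sum_{t=a}^b|\bar wp_t|^2.\tag{11}$$

Third, let $\omega>0$ have bounded increments. Applying (4) to $\sqrt\omega\,p$ and using $|\omega_t-\sqrt{\omega_t\omega_s}|\lesssim|t-s|$ gives
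$$\langle p,\omega Wp\rangle\ge\gamma\sum_t\omega_t\|p_t\|^2-C\|p\|_2^2.\tag{12}$$
The same holds for the convolution with $w$.

The weighted energy $\sum_t|t|\,\|p_t\|^2$ is comparable to the sum of the *squares* of the terms in $\|p\|_{\mathsf a}$. For general sequences it controls $\|p\|_{\mathsf a}$ only with a logarithmic loss. The next lemma removes this loss for optimal trajectories. Its induction resembles those used for products of finitely many projections (Güntürk and Thao, 2019).

**Lemma 10.** *Let $J=[a,b]$ with $a\ge1$, and let the knot sets be arbitrary. Let $p$ be defined on $J$ and $\varphi$ on $[a,b+k]$. Suppose that $\nabla^kp_t\in V_t$ and $\varphi_t\perp V_t$ for $t\in[a+k,b]$, and that*
$$\Big\|D^k\varphi_t-\sum_{s\in J}w_{t-s}p_s\Big\|\le\alpha\theta^{t-a}+\beta\theta^{b-t}\qquad(t\in J).$$
*Then*
$$\|p\|_{\mathsf a}^2\lesssim E:=\sum_{t\in J}t\|p_t\|^2+a\alpha^2+b\beta^2.$$

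*Proof.* Put $r=D^k\varphi$, $\Phi=D^{k-1}\varphi$ and
$$\bar p_t=\sum_{s\in J}\theta^{|t-s|}\|p_s\|+\alpha\theta^{t-a}+\beta\theta^{b-t}.$$
Then $\|r_t\|\lesssim\bar p_t$ and $\sum_Jt\bar p_t^2\lesssim E$.

The restriction to a subinterval $I=[a',b']$ satisfies the hypotheses with $\alpha\lesssim\bar p_{a'}$ and $\beta\lesssim\bar p_{b'}$. Moreover,
$$\sum_It\bar p_t^2\lesssim\sum_It\|p_t\|^2+a'\bar p_{a'}^2+b'\bar p_{b'}^2.\tag{13}$$

On an interval meeting boundedly many shells, the claim is the Cauchy–Schwarz inequality. We may therefore assume that $|J|\ge k$ and that $a$ exceeds a constant fixed in Step 3.

Call a direction *used* if it has a knot in $[a+k,b]$. We argue by induction on the number of used directions. Let $V$ be their span and $\Pi$ the orthogonal projector onto $V$.

*Step 1: we may assume that $p$ takes values in $V$.* On $J$, the sequence $(I-\Pi)p$ is a polynomial of degree less than $k$. Let $M$ be its maximum norm there. Norm equivalence for polynomials, together with $t/b\ge(t-a+1)/|J|$, gives $b|J|M^2\lesssim E$.

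On polynomials of degree less than $k$, convolution with $w$ acts as $\bar w+\sum_{j=1}^{k-1}C_j\nabla^j$ with bounded $C_j$. The map $\Pi\bar w\Pi$ is uniformly invertible on $V$, and $\nabla$ is nilpotent on these polynomials. Hence there is such a polynomial $\pi$ with
$$(I-\Pi)\pi=(I-\Pi)p\text{ on }J,\qquad\Pi(w*\pi)=0,\qquad\|\pi_t\|\lesssim M(1+\operatorname{dist}(t,J))^k.$$
Both $\|\pi1_J\|_{\mathsf a}^2$ and $\sum_Jt\|\pi_t\|^2$ are $\lesssim b|J|M^2$.

Replace $p$ by $p-\pi$. The $V$-component of the equation for $\varphi$ still holds, with $\alpha$ and $\beta$ increased by $O(M)$ to account for $\pi$ outside $J$. The component $(I-\Pi)\varphi$ is not constrained by the knots, so we redefine it to satisfy its equation exactly. The new value of $E$ is at most a constant times the old one. This also settles the case in which no direction is used.

*Step 2: blocks.* Divide $J$ from the left into minimal intervals $J_n=[a_n,b_n]$, $1\le n\le\bar n$, such that every used direction has $k$ knots in $[a_n+k,b_n]$. There may be a remainder $J_{\bar n+1}$. Put $h_n=|J_n|$ and $\varepsilon_n=\sum_{J_n}t\bar p_t^2$.

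In each block, including the remainder, some used direction has at most $k$ knots in $[a_n+k,b_n]$. Cutting just before these knots gives at most $k+1$ intervals on which that direction is not used. The induction hypothesis yields
$$\|p1_{J_n}\|_{\mathsf a}^2\lesssim\varepsilon_n,\qquad\frac{b_n}{h_n}\Big(\sum_{J_n}\bar p_t\Big)^2\lesssim\varepsilon_n.\tag{14}$$
To check the second bound, use Cauchy–Schwarz if $a_n\ge h_n$. Otherwise $b_n<2h_n$, and we use the first bound with $\sum_{J_n}\bar p\lesssim\|p1_{J_n}\|_1+\bar p_{a_n}+\bar p_{b_n}$.

*Step 3: the energy between two blocks.* Let $n+1<n'\le\bar n$, and let $I=[a',b']$ be the union of the blocks strictly between $J_n$ and $J_{n'}$. Let $\chi,\chi'$ be the steps of $J_n,J_{n'}$, and put $\omega_t=t\chi_t(1-\chi_t')$.

Since $\omega$ is supported in $[a+k,b]$, summation by parts gives $\langle p,D^k(\omega\varphi)\rangle=0$. By Lemma 8 and (14), the terms on $J_n$ and $J_{n'}$ sum to $O(\varepsilon_n+\varepsilon_{n'})$. By (10),
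$$\sum_It\,p_t^\top r_t\le k\sum_Ip_t^\top\Phi_{t+1}+C(\varepsilon_n+\varepsilon_{n'}).\tag{15}$$

We can write $r=\bar wp+Dq$ with $\|q_t\|\lesssim\bar p_t$ on $J$. Indeed, subtracting $\bar w$ from $w_0$ leaves a kernel with sum zero, which is $D$ of a kernel of size $O(\theta^{|t|})$. The error bounded by $\alpha\theta^{t-a}$ is summed from the right, and the error bounded by $\beta\theta^{b-t}$ from the left.

Apply (11) in $V$ to $\Psi=\Pi(\Phi-q)$, with $\Pi\bar w\Pi$ in place of $\bar w$. Lemma 8 on $J_n$ and (14) give $\|\Psi_{a'}\|^2\lesssim\varepsilon_n$. Hence
$$\sum_Ip_t^\top\Phi_{t+1}\le C\varepsilon_n+C\sum_I\bar p_t^2.$$

By (12), the left side of (15) is at least
$$\gamma\sum_It\|p_t\|^2-C\sum_I\|p_t\|^2-C\Big(\sum_It\|p_t\|^2\Big)^{1/2}\big(a'\bar p_{a'}^2+b'\bar p_{b'}^2\big)^{1/2}.$$
The last term bounds the contributions from outside $I$. Adjacent values of $\bar p$ are comparable, so $a'\bar p_{a'}^2\lesssim\varepsilon_n$ and $b'\bar p_{b'}^2\lesssim\varepsilon_{n'}$. With (13) we obtain
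$$\sum_It\bar p_t^2\lesssim\varepsilon_n+\varepsilon_{n'}+\sum_I\bar p_t^2.$$
For $a$ larger than a fixed constant, the last sum is absorbed by the left side. Thus
$$\sum_{n<l<n'}\varepsilon_l\lesssim\varepsilon_n+\varepsilon_{n'}.$$

*Step 4: summation.* The sums $s_j=\sum_{j<l\le\bar n-j}\varepsilon_l$ satisfy $s_j\lesssim s_{j-1}-s_j$, so they decay geometrically. Therefore $\sum_l\sqrt{\varepsilon_l}\lesssim(\sum_l\varepsilon_l)^{1/2}\lesssim\sqrt E$. The first bound in (14) finishes the proof. ∎

**Lemma 11.** *Let $0\in\Lambda$ and $h\ge k$, and suppose that $[-h,h]$ is regular. If $f$ is supported in $[-h,h]$ and $\|f\|_2\le h^{-1/2}$, then $\|K_Ff\|_{\mathsf a}\lesssim1$.*

*Proof.* Let $p=K_Ff$, so that $\|p\|_2+\|r\|_2\lesssim h^{-1/2}$. Take $\omega_t=h\varpi(t/h)$, where $\varpi$ is smooth and positive and $\varpi(x)=|x|$ for $|x|\ge1$.

On $[-2h,2h]$, Lemma 8 gives $D^k(\omega\varphi)=\omega r+O(1)$. It also gives $\Phi=O(1)$ on $[-2h,2h+1]$. By (7) and (10),
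$$\langle p,\omega r\rangle\le C+k\sum_{t>2h}p_t^\top\Phi_{t+1}-k\sum_{t<-2h}p_t^\top\Phi_{t+1}.$$

As in Step 3 above, (5) gives $Wp=\bar wp+Dq$ on $\Lambda$ with $\|q\|_2\lesssim\|p\|_2$. Apply (11) to $\Psi=\Phi-q$ on each of the two ranges. The terms at the ends of $\Lambda$ have a favorable sign, and all other terms are $O(1)$. Since $|\langle p,\omega f\rangle|\lesssim1$, inequality (12) yields $\sum_t\omega_t\|p_t\|^2\lesssim1$.

By (5), Lemma 10 applies on $[h+1,t_+]$ with $\alpha\lesssim\bar p_{h+1}$ and $\beta\lesssim\bar p_{t_+}$, where $\bar p$ is as in Lemma 9. Hence $E\lesssim1$ there.

It also applies on $[t_-,-h-1]$ after the reflection that replaces $p_t,\varphi_t,w_t,F_e$ by $p_{-t},(-1)^k\varphi_{k-t},w_{-t},k-F_e$. Finally, $\|p1_{[-h,h]}\|_{\mathsf a}\lesssim\sqrt h\,\|p\|_2\lesssim1$. ∎

So far the set of directions has been arbitrary. The condition on $k$ and $\mathbb U$ enters only in the next proposition.

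**Proposition 12.** *Suppose that $k=1$ or $\mathcal E$ is a basis, and let $0\in\Lambda$. Then $\|K_Ff\|_{\mathsf b}\lesssim\|f\|_{\mathsf b}$. Consequently $\|K_F\|_{\infty\to\infty}\lesssim1$ and $\|K_F\|_{1\to1}\lesssim1$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Let $\|f\|_{\mathsf b}=1$ and $p=K_Ff$. Let $2h$ be the smallest power of two such that $2h\ge32k$ and $[-2h,2h]$ is regular. Lemma 11 and the symmetry of $K_F$ give, by duality,
$$\|p1_{[-h',h']}\|_2\lesssim\sqrt{h'}\qquad(h'\ge2h).\tag{16}$$
The same bound then holds for $r$. If $h<32k$, we are done.

Otherwise $[-h,h]$ is not regular. Let $V\ne\mathbb R^m$ be the span of the directions with at least $k$ knots in $[-h,h]$, and let $\Pi$ be the orthogonal projector onto $V$. If $k=1$, put $\Pi'=\Pi$. If $k\ge2$, let $\Pi'$ project onto $V$ along the remaining vectors of the basis $\mathcal E$. In both cases two facts hold on $[-h,h]$:

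1. $\nabla^k\Pi'p_t\in\operatorname{span}\{e\in\mathcal E\cap V:t\in F_e\}$.
2. In a suitable basis, each coordinate $y$ of $(I-\Pi')p$ has $\nabla^ky\neq0$ at fewer than $k$ points.

For $k=1$, both hold because every direction with a knot in $[-h,h]$ lies in $V$. For $k\ge2$, they hold coordinate by coordinate.

Choose $\chi$ equal to $1$ on $[-h/4,h/4]$ and supported in $[-h/2+k,h/2]$, with $|D^j\chi|\lesssim h^{-j}$.

We first bound a coordinate $y$ as in fact 2 at a point $s$ with $|s|\le h/4$. Choose $\psi$ such that $D^k\psi$ is the unit impulse at $s$. By adding a polynomial, make $\psi$ vanish at $k$ points of $[-h,h]$ that include those where $\nabla^ky\ne0$. Then $\langle y,D^k(\chi\psi)\rangle=0$, and Lemma 8 gives
$$|y_s|\lesssim h^{-1}\sum_{|t|\le h}|y_t|\lesssim1.$$
Put $I_0=[-h/2,h/2]\cap\Lambda$ and $p'=\Pi'p\,1_{I_0}$. The last bound and (16) show that $\|p-p'\|_{\mathsf b}\lesssim1$.

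By fact 1, the localization (8) applies in $V$, with directions $\mathcal E\cap V$ and multiplier $\chi\Pi\varphi$. Thus $p'=K_{F'}f'$ on $I_0$, where Lemma 8 gives
$$f'=\Pi Wp'-D^k(\chi\Pi\varphi)=\Pi(Wp'-\chi r)+O(1).$$
On $[-h/4,h/4]$ this equals $\Pi(f-W(p-p'))+O(1)$. On the rest of $I_0$ its $\ell^2$ norm is $O(\sqrt h)$, by (16). Hence $\|f'\|_{\mathsf b}\lesssim1$.

Only finitely many subspaces $V$ can occur, so the induction hypothesis gives $\|p'\|_{\mathsf b}\lesssim1$ with a uniform constant. This proves the first claim.

In particular $\|p_0\|\lesssim\|f\|_\infty$. The origin is arbitrary and $K_F$ is symmetric, so the other two claims follow. ∎

**Lemma 13.** *Under the hypothesis of Proposition 12,*
$$\|(K_F)_{ts}\|\lesssim\frac{\rho^{\nu_F(t,s)}}{1+|t-s|}.$$

*Proof.* Let $f,f'$ be unit impulses at $0$ and $j$. Denote their responses by $p,p'$, with corresponding sequences $\Phi,\Phi'$. Lemma 9 now holds with $q=1$.

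We claim that $\|\Phi_t\|\lesssim\rho^{\nu_F(0,t)}$ for $t\in[t_-,t_++1]$. Note that $\Phi_t=\sum_{s\ge t}r_s$. This proves the claim if $t>0$, or if $\nu_F(0,t)\le k_0$. Otherwise take the shortest interval $[t,b]$ with $\nu_F(t,b)=k_0$. Then $b<0$, and Lemmas 8 and 9 give
$$\|\Phi_t\|\lesssim\sum_{s=t}^b\bar p_s\lesssim\rho^{\nu_F(0,b)}\lesssim\rho^{\nu_F(0,t)}.$$
Likewise $\|\Phi_t'\|\lesssim\rho^{\nu_F(j,t)}$.

Apply (7) with $\omega_t=t$ to each response and the multiplier of the other. Subtracting the two identities gives
$$j\,p_j^\top f_j'=\sum_{t,s}(t-s)\,p_t^\top W_{ts}p_s'+k\sum_t\big(p_t'^\top\Phi_{t+1}-p_t^\top\Phi_{t+1}'\big).$$
By Lemma 9, (6) and $\theta<\rho$, each sum is $O(\rho^{\nu_F(0,j)})$. The case $j=0$ follows from (4). ∎

*Proof of Theorem 4(b).* By Lemma 7, Proposition 12 applies. Lemma 9 with $q=1$ and Lemma 13 give both estimates for $K_F$. They pass to $S_V$ through (9), using (6) and
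$$1+|i-j|\le(1+|i-t|)(1+|t-s|)(1+|s-j|).$$
They then pass to the convex combinations $\kappa_{ij}$. ∎

## 3. Lower Bounds and Examples

Throughout this section $T=I$, and the cost is quadratic and time-invariant, with $(A,Q)$ observable and $R\succ0$. We assume only that the spectral radius of $A$ is at most one. Write $x=(\xi,\eta)$ for the components belonging to the unit circle and to the open disk, and let $\theta<1$ exceed the spectral radius of the stable part.

Every sequence of faces of $\mathbb U$ occurs for some data. To see this, choose inputs in the relative interiors of the faces and multipliers in the relative interiors of their normal cones. Then define $d$ by stationarity. Near this $d$, the solution stays on those faces and has derivative $S_V$, where $V_i$ is the direction space of the $i$th face. Hence $\Gamma_N\ge\|S_V\|_{\infty\to\infty}$.

The next lemma shows that a short, tall trajectory with a long, low tail forces a large gain.

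**Lemma 14.** *Let $h\ge n_x$. Fix finitely many distinct stages $\tau_l<h/2$ and unit edge directions $e_l$ of $\mathbb U$. Let $z(y)$ be the trajectory from $x_0=0$ with $u_{\tau_l}=y_le_l$ and all other inputs zero. Suppose that $y\mapsto\xi_h(y)$ is injective. Suppose also that, for some $y\ne0$ and some $N_0\ge2h$,*
$$\sum_{i=h}^{N_0}\|x_i(y)\|^2\lesssim\sum_{i<h}\|z_i(y)\|^2.\tag{17}$$
*Then there is $N\ge N_0$ with*
$$\Gamma_N^2\gtrsim\big(h/N+h\theta^h\big)^{-1},\qquad N\lesssim\max_{y\neq0}\frac{\sum_{i<h}\|z_i(y)\|^2}{\|\xi_h(y)\|^2}.$$

*Proof.* Let $\mathcal H(y)$ and $\mathcal T_N(y)$ be twice the cost of $z(y)$ on $[0,h-1]$ and on $[h,N]$, respectively. By (2), these are comparable to the corresponding sums of $\|z_i\|^2$.

In Jordan coordinates, each component of $\xi_i$ for $i\ge h$ has the modulus of a polynomial of degree less than $n_x$. Hence, for $N\ge2h$,
$$\max_{h\le i\le N}\|\xi_i\|^2\lesssim\mathcal T_N(y)/N.\tag{18}$$

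Put $\lambda_N=\min_{y\neq0}\mathcal T_N(y)/\mathcal H(y)$. By (17), $\lambda_{N_0}\lesssim1$. By (18) and injectivity, $\lambda_N\to\infty$. Also $\lambda_{N+1}\lesssim\lambda_N$. So there is $N\ge N_0$ with $1\le\lambda_N\lesssim1$, and (18) gives the stated bound on $N$.

Let $y$ attain this minimum, with $\mathcal H(y)=1$. It is a generalized eigenvector of the pair $(\mathcal T_N,\mathcal H)$. Let $\delta_i=0$ for $i<h$ and $\delta_i=H_iz_i(y)$ for $i\ge h$. Choose the given edges at the stages $\tau_l$ and vertices at all other stages. Then
$$S_V\delta=\frac{\lambda_N}{1+\lambda_N}\,z(y),$$
and the squared maximum norm of this response is $\gtrsim1/h$.

On the other hand, $\|y\|\lesssim1$, so $\|\eta_i\|\lesssim\theta^{h/2}$ for $i\ge h$. With (18), this gives $\|\delta\|_\infty^2\lesssim1/N+\theta^h$. ∎

*Proof of Theorem 4(c).* The edge directions of $\mathbb U$ span $\mathbb R^m$. If, up to scalars, they formed a basis, then every facet normal would be a multiple of a dual basis vector, and $\mathbb U$ would be a parallelepiped. So there is a minimal dependence among pairwise nonparallel edge directions:
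$$e_0=\sum_{l=1}^s\beta_le_l,\qquad s\ge2,$$
where $e_1,\dots,e_s$ are independent and every $\beta_l\ne0$.

For large $n$, use the direction $e_l$ at stage $l-1$ for $1\le l\le s$, and the direction $e_0$ at the stages $n,2n,\dots,kn$. Put $h=2kn+2$.

We first check injectivity. In the coordinates of Lemma 7, $\xi_h=0$ means that $\sum_ii^ju_i=0$ for $0\le j<k$. Let $y_1,\dots,y_s$ be the first $s$ coefficients, and take $j=0$ and $j=1$ modulo $e_0$. Then $(y_l)$ and $((l-1)y_l)$ are both multiples of $(\beta_l)$. The second has first entry zero, so it vanishes. Hence $y_2=0$, and so all $y_l$ vanish. The remaining $k$ coefficients vanish by the Vandermonde determinant.

To verify (17), take
$$u_{l-1}=\beta_le_l\quad(1\le l\le s),\qquad u_{jn}=(-1)^j\binom kje_0\quad(1\le j\le k).$$
A unit input at stage $0$ produces the position $b(t)=\binom{t+k-1}{k-1}$, a polynomial of degree $k-1$. Its $k$th difference with step $n$ is zero. Therefore, for $t\ge kn$,
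$$p_t=\sum_l\beta_le_l\big(b(t-l+1)-b(t)\big)=O(t^{k-2}).$$
For $s\le t<n$, we have instead $p_t=b(t)e_0+O(t^{k-2})$.

The left side of (17) is thus $O(N_0^{2k-3})$, and the right side is $\gtrsim n^{2k-1}$. So (17) holds with $N_0=\lceil n^{(2k-1)/(2k-3)}\rceil$.

The matrix of $y\mapsto\xi_h$ has entries that are polynomials in $n$, and its Gram determinant is a nonzero polynomial. Its smallest singular value is therefore at least $n^{-C}$. The horizon $N$ in Lemma 14 is then at most polynomial in $n$, so the term $h\theta^h$ is negligible. Since $N\ge N_0$, we conclude that
$$\Gamma_N^2\gtrsim N/n\gtrsim N^{2/(2k-1)}.\qquad∎$$

The same lemma shows that undamped oscillations cannot be admitted in general in part (b), even for a single input.

**Proposition 15.** *In the setting of this section, let $(A,B)$ be controllable. Suppose that $A$ has an eigenvalue $\zeta$ of modulus one that is not a root of unity. Then $\sup_N\Gamma_N=\infty$ for every polytope $\mathbb U$.*

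*Proof.* Let $(A_1,B_1)$ be the $\xi$-part of the plant. By controllability, there is an edge direction $e$ for which $v=B_1e$ has a nonzero component in the generalized eigenspace of $\zeta$. Restrict $A_1$ to the cyclic subspace of $v$, and let $k$ now denote the size of its largest Jordan block. Use the direction $e$ at the stages $0,n,\dots,kn$, and put $h=2kn+2$.

The matrix $A_1^n$ has a Jordan block of size $k$ and the distinct eigenvalues $\zeta^n$ and $\bar\zeta^n$. Its minimal polynomial therefore has degree greater than $k$. Since $v$ is cyclic for $A_1$, the map $y\mapsto\xi_h$ is injective.

Take $y_j=(-1)^j\binom kj$, so that $\xi_{kn+1+i}=A_1^i(A_1^n-I)^kv$. Let $n\to\infty$ along a sequence on which $\lambda^n\to1$ for every eigenvalue $\lambda$ of $A_1$.

On each generalized eigenspace, write $A_1=\lambda(I+\mathcal N)$. For $j<k$, the coefficient of $\mathcal N^j$ in $(A_1^n-I)^k$ contains a factor $\lambda^n-1$ and is $o(n^j)$. Hence, for each fixed $M\geq2$, we have $\|\xi_i\|=o(n^{k-1})$ uniformly on $[h,Mh]$.

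The right side of (17) is $\gtrsim n^{2k-1}$, so (17) holds with $N_0=Mh$ for large $n$. Lemma 14 gives $\sup_N\Gamma_N^2\gtrsim M$, and $M$ is arbitrary. ∎

We close with three examples.

*Sharpness of the algebraic factor.* Take $A=B=Q=R=Q_f=1$, and saturate every input except $u_0$. The sensitivity of $x_i$ to the linear cost on $x_j$ is then $1/(N+1)$ for all $1\le i,j\le N$. Thus the factor $1/(1+|i-j|)$ in Theorem 4(b) cannot be improved. Nor can $\nu(i,j)$ be replaced by a positive multiple of $|i-j|$.

*Perturbations of the initial state.* If all inputs of a double integrator remain saturated, a change in the initial velocity moves $x_i$ by an amount proportional to $i$. This is why $\hat x$ is held fixed.

*The quadrotor.* Linearized at hover, the quadrotor of Shin and Zavala (2021), in their Case 1, splits into single-input chains of lengths $3,3,2$ and $1$. With their diagonal weights and a box constraint on the inputs, Theorem 4(b) applies to each chain of the sampled linear model.

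## 4. Conclusions

For plants of type $k$, controllability and observability continue to control the sensitivity to linear cost terms after saturation has destroyed uLICQ. The decay is exponential in the number of windows in which the free directions span the input space. For time-invariant quadratic costs and a fixed initial state, the maximum-norm gain is bounded uniformly in the horizon exactly when $k=1$ or the input set is a parallelepiped.

We have not treated coupled chains of unequal length, plants with more inputs than chains, eigenvalues at other roots of unity, or state constraints. We also do not know whether the exponent $1/(2k-1)$ is optimal.

## References

Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 139, 165–170.

Beurling, A. (1964). Construction and analysis of some convolution algebras. *Ann. Inst. Fourier*, 14(2), 1–32.

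de Boor, C. (1976). A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio. *Math. Comp.*, 30, 765–771.

Demko, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.*, 14, 616–619.

von Golitschek, M. (2014). On the $L_\infty$-norm of the orthogonal projector onto splines. A short proof of A. Shadrin's theorem. *J. Approx. Theory*, 181, 30–42.

Güntürk, C.S. and Thao, N.T. (2019). Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. Preprint.

Huang, P.C. and Song, Z. (2026). Horizon-uniform sensitivity and decay of terminal reward perturbations in discrete-time Pontryagin systems. arXiv:2606.17762.

Keryan, K. and Passenbrunner, M. (2018). Projection operators onto spaces of Chebyshev splines. arXiv:1807.07161.

Lebair, T.M. and Shen, J. (2015). Uniform Lipschitz property of nonnegative derivative constrained B-splines and applications to shape constrained estimation. arXiv:1510.05314.

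Lin, Y., Hu, Y., Qu, G., Li, T. and Wierman, A. (2022). Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity. arXiv:2210.12312.

Maz'ya, V. (2002). The Wiener test for higher order elliptic equations. *Duke Math. J.*, 115, 479–512.

Na, S. and Anitescu, M. (2020). Exponential decay in the sensitivity analysis of nonlinear dynamic programming. *SIAM J. Optim.*, 30, 1527–1554.

Passenbrunner, M. and Shadrin, A. (2014). On almost everywhere convergence of orthogonal spline projections with arbitrary knots. *J. Approx. Theory*, 180, 77–89.

Shadrin, A. (2001). The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: A proof of de Boor's conjecture. *Acta Math.*, 187, 59–137.

Shin, S., Anitescu, M. and Zavala, V.M. (2022). Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM J. Optim.*, 32, 1156–1183.

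Shin, S. and Zavala, V.M. (2021). Controllability and observability imply exponential decay of sensitivity in dynamic optimization. arXiv:2101.06350.

Xu, W. and Anitescu, M. (2018). Exponentially accurate temporal decomposition for long-horizon linear-quadratic dynamic optimization. *SIAM J. Optim.*, 28, 2541–2573.
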